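# Tight Bounds for Updating Explanations of Tree Models: Shapley vs. Banzhaf

Claude

*Autonomous unpublished manuscript*

## Abstract

Karczmarz, Mukherjee, Sankowski and Wygocki explain a prediction of a tree with $L$ leaves and depth $D$ in $O(L)$ operations using Banzhaf values, and in $O(LD)$ operations using Shapley values. We show that such a gap is unavoidable when the explanation has to be kept up to date. For trees that test each feature once, we prove that:

- when the explained point changes one feature at a time, maintaining $b\le D$ bits of accuracy takes $\tilde O(b)$ time per operation for Banzhaf values and $\tilde O(b\sqrt{bD})$ for Shapley values. Under the OMv conjecture, the latter bound is optimal up to $D^{o(1)}$ **for every $b$**;
- under the same conjecture, even keeping track of which of two features has the larger absolute Shapley value takes $D^{1/2-o(1)}$ time, for a Boolean tree on the uniform hypercube;
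- when training points are reweighted, exact values take $\Theta(D)$ real operations for Banzhaf and $\Theta(D^2)$ for Shapley. This result is unconditional.

## 1 Introduction

Shapley and Banzhaf values both attribute a prediction to the features of the input. Karczmarz et al. [1] found that the two often give similar explanations of tree models, and recommended Banzhaf values partly because their algorithm for them is faster. This leaves open whether the difference in speed belongs to the values or only to the algorithms.

**Computational complexity.** For one tree, the path-dependent TreeSHAP algorithm [2] takes $O(LD^2)$ operations. The algorithms of [1] take $O(LD)$ for Shapley values and $O(L)$ for Banzhaf values. The remaining factor is the size of the *state* that summarizes a subtree: about $D$ numbers in the first case and one number in the second.

Later algorithms represent the state by interpolation [3] or quadrature [4, 5, 6]. Quadrature can shorten the state when some error is allowed [6], and eight nodes work well on many benchmarks [5]. These are all upper bounds. We know of no earlier proof that the costs of the two values on trees differ by a power of $D$.

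### 1.1 Explanations under Updates

The size of a state matters most when states are reused. We consider two such situations. In both, the tree is preprocessed, and $\mathtt{Query}(i)$ asks for the current Shapley value $\phi_i$ or Banzhaf value $\beta_i$ of the explained point $x$.

- In the *what-if problem*, the tree is fixed and $\mathtt{Set}(i,\cdot)$ changes $x_i$.
- In the *reweighting problem*, $x$ is fixed and an update changes the training weight of one leaf.

A tree is *read-once* if each feature is tested at only one node. A read-once tree is *uniform* if its features are binary and each split halves the training weight, as when the data is the uniform hypercube.

### 1.2 Separating the Two Values

**Time and accuracy.** Each attribution is a sum of leaf contributions. An answer is *$b$-accurate* if its error is at most $2^{-b}$ times the sum of their absolute values. In our hard instances all contributions to the queried feature have the same sign, so this is ordinary relative error. The Online Matrix-Vector (OMv) conjecture is recalled in Section 2.

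**Theorem 1.** *Consider the what-if problem with $b$-accurate answers, $1\le b\le D$, and polynomial preprocessing time.*

*(a) On any tree, an operation on a feature tested at $\nu$ nodes can be performed in time $\tilde O(\nu b)$ for Banzhaf values and $\tilde O(\nu b\sqrt{bD})$ for Shapley values.*

*(b) Let $b=b(D)$ be computable in time $D^{O(1)}$, and let $\varepsilon>0$. Under the OMv conjecture, Shapley values cannot be maintained in amortized time $O(b\sqrt{bD}\cdot D^{-\varepsilon})$. This holds for uniform trees with nonnegative leaves and $L=O(D^4)$, even if the queried feature always has the largest absolute Shapley value.*

The ratio between the two costs is thus essentially $\sqrt{bD}$. It grows from $\sqrt D$ at one bit to the factor $D$ of [1] at $D$ bits.

**Ordering of features.** The comparison in [1] is largely about orderings. Asking only for an ordering, or for a very rough estimate, does not close the gap.

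**Theorem 2.** *Fix $c\ge1$ and $\varepsilon>0$. Under the OMv conjecture, no what-if data structure with polynomial preprocessing and amortized time $O(D^{1/2-\varepsilon})$ can do either of the following on uniform trees with leaves in $\{0,1\}$ and $L=O(D^4)$:*

*(i) estimate $\max_i|\phi_i|$ within a factor $D^c$;*

*(ii) tell which of $|\phi_2|$ and $|\phi_3|$ is larger, given that one is at least twice the other.*

On the trees used in the proof, Theorem 1(a) answers both questions in time $\tilde O(\sqrt D)$, and their Banzhaf versions in polylogarithmic time.

**Exact values.** For reweighting we need no conjecture and lose no logarithmic factors.

**Theorem 3.** *On a real RAM, the exact reweighting problem for read-once trees of depth $D$ costs $\Theta(D)$ per operation for Banzhaf values and $\Theta(D^2)$ for Shapley values. The lower bounds allow amortization and unlimited preprocessing. They hold for $L=O(D^2)$, with only two leaves ever reweighted.*

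## 2 Preliminaries

**Trees.** Each inner node of a binary tree compares one of the features $U=\{1,\dots,n\}$ with a threshold. We assume every feature is tested somewhere. A leaf $l$ has a value $f(l)$. Each node $v$ has a positive *coverage* $\operatorname{cov}(v)$, the total training weight of the leaves below it. An edge *agrees* with $x$ if the test at its upper end sends $x$ along it.

Given a node $v$ and a feature $j$, consider the edges of the root-to-$v$ path that leave a node testing $j$. Let $c_{v,j}$ be the product of $\operatorname{cov}(\text{child})/\operatorname{cov}(\text{parent})$ over these edges. Let $o_{v,j}\in\{0,1\}$ indicate that they all agree with $x$. Both equal $1$ if there are no such edges.

**Set functions and values.** We use the path-dependent set function of [1, 2]:
$$g(S)=\sum_l f(l)\prod_{j\in S}o_{l,j}\prod_{j\notin S}c_{l,j}.$$
The values $\phi_i$ and $\beta_i$ average $g(S\cup\{i\})-g(S)$ over $S\subseteq U\setminus\{i\}$, with weights $\frac1n\binom{n-1}{|S|}^{-1}$ and $2^{1-n}$ respectively. Put
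$$\pi_{v,j}(t)=t\,o_{v,j}+(1-t)c_{v,j},\qquad \psi_{l,i}(t)=f(l)(o_{l,i}-c_{l,i})\prod_{j\ne i}\pi_{l,j}(t).$$
Then $\sum_l\psi_{l,i}(t)$ is the expectation of $g(S\cup\{i\})-g(S)$ when each other feature joins $S$ independently with probability $t$. The Beta integral gives Owen's formula [7]:
$$\phi_i=\sum_l\int_0^1\psi_{l,i}(t)\,dt,\qquad \beta_i=\sum_l\psi_{l,i}(1/2).\tag{1}$$
The summands are the *leaf contributions*.

**Models of computation.** Theorems 1 and 2 concern a word RAM with logarithmic word size. Coverages and leaf values have $L^{O(1)}$ bits, thresholds and feature values fit in a word, and answers are floating-point numbers. The notation $\tilde O$ hides powers of $\log L$. The lower bounds allow each answer to be wrong with probability $1/3$.

Theorem 3 concerns a real RAM with operations $+,-,\times,/$ and comparisons. Addresses are kept in separate integer registers, and reals cannot be rounded to integers. Preprocessing may store any finite collection of reals.

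**The OMv conjecture [8].** An algorithm receives a Boolean $Z\times Z$ matrix $M$ and then $Z$ Boolean vectors $u$. It must output each Boolean product $u^\top M$ before seeing the next vector. The conjecture states that, for every $\varepsilon>0$, this is impossible in total time $O(Z^{3-\varepsilon})$ with error probability at most $1/3$.

## 3 Lower Bounds: Outline

By (1), a Banzhaf value depends on a subtree only through a polynomial evaluated at $1/2$. A Shapley value integrates that polynomial against the product of the factors above the subtree. Updates can change this product.

We therefore place a long path, the *tuner*, near the root. Its factors form a bump of width about $D^{-1/2}$, which we move by changing $x$. At low accuracy, the tuner can read about $\sqrt D$ separate bits from the subtree below it. With $b$ accurate bits, overlapping bumps can also be told apart, and it reads about $\sqrt{bD}$ numbers of about $b$ bits each.

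Below the tuner we store the rows of a matrix, each behind a *gate* that a few updates open or close. Moving the tuner reveals the sum of the open rows. Under OMv, an operation must then cost about as much as reading a row.

Section 4 carries out this plan, and Section 5 gives the matching algorithm. In Section 6, two real weights take over the roles of the tuner and the gates.

## 4 Uniform Trees on the Hypercube

Throughout this section $D$ is sufficiently large.

### 4.1 Leaf Contributions

Our trees are uniform and have nonnegative leaves. The root tests feature $1$, which is never updated, and its agreeing edge leads to a zero leaf. The *signature* of a path is the pair $(a,\bar a)$ counting its agreeing and disagreeing edges. The signature of a leaf is that of its path from the root, without the first edge. Let
$$J(a,\bar a)=\int_{1/2}^1p^a(1-p)^{\bar a}\,dp.$$

**Lemma 1.** *A leaf $l$ with signature $(a,\bar a)$ contributes $-f(l)J(a,\bar a)$ to the Shapley value of each feature whose edge on the path to $l$ disagrees with $x$. This includes feature $1$. Moreover, $|\phi_1|=\max_i|\phi_i|$.*

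*Proof.* Substitute $p=(1+t)/2$ in (1). An agreeing edge has factor $\pi=p$, and a disagreeing edge has factor $1-p$. For a disagreeing feature, $o-c=-1/2$, and the other edges of the path, including the first, give $p^a(1-p)^{\bar a}$. Since $dt=2\,dp$, the first claim follows.

An agreeing feature receives $f(l)J(a-1,\bar a+1)$. This is at most $f(l)J(a,\bar a)$, because $1-p\le p$. Summing over the leaves gives the last claim. ∎

Define $E(a,\bar a)=(a+\bar a)\ln(a+\bar a)-a\ln a-\bar a\ln\bar a$. The maximum of $p^a(1-p)^{\bar a}$ on $[0,1]$ is $e^{-E(a,\bar a)}$, which is at most $\binom{a+\bar a}{a}^{-1}$. Hence
$$\int_0^1p^a(1-p)^{\bar a}dp=\frac{1}{a+\bar a+1}\binom{a+\bar a}{a}^{-1}\ge\frac{e^{-E(a,\bar a)}}{a+\bar a+1}.\tag{2}$$
If $a\ge\bar a$, then $J(a,\bar a)$ is at least half of this integral.

### 4.2 Storing a Matrix in a Tree

A *chain* is a path of tests in which every edge off the path leads to a zero leaf. By choosing the values of its features, we can give it any signature of the right length.

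A *selector* of height $h$ is obtained from a complete binary tree of height $h$. We insert a chain of signature $(0,1)$ after each agreeing edge, and a chain of signature $(1,0)$ after each disagreeing edge. All $2^h$ exits then have signature $(h,h)$. Unused exits lead to zero leaves.

Let $R=D^2$. Our tree depends on integers $N,G$, on a set $I$ of at most $D$ labels, and on signatures $(a_j,\bar a_j)$ for $j\in I$. Below the disagreeing edge of the root we place, in order:

1. the tuner, a chain of length $N$;
2. a selector with one exit for each row $r\in\{1,\dots,R\}$;
3. below exit $r$, the gate of row $r$, a chain of length $G$;
4. below each gate, a selector with one exit for each $j\in I$;
5. below exit $j$, a chain of signature $(a_j,\bar a_j)$ ending in the *data leaf* $(r,j)$.

Every test uses a new feature. Only the features of the tuner and the gates are updated.

In *position* $s$, the tuner has signature $(s,N-s)$. Given $u\in\{0,1\}^R$, gate $r$ is open, with signature $(G,0)$, if $u_r=1$. Otherwise it is closed, with signature $(0,G)$. Leaf $(r,j)$ then has signature
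$$\bigl(s+h_1+Gu_r+a_j,\;\;N-s+h_2+G(1-u_r)+\bar a_j\bigr),\tag{3}$$
where $h_1=h_2=O(\log D)$ is the total height of the two selectors. Our parameters will keep the depth at most $D$, so $L=O(D^4)$.

**Lemma 2.** *Let $C=C(D)\le R$. Suppose that every Boolean $R\times C$ matrix $M$ can be turned in time $D^{O(1)}$ into a tree for which each product $u^\top M$ is found with $\tilde O(R)$ operations and $\tilde O(DC)$ additional time. Then polynomial preprocessing and amortized time $\tilde O(CD^{-\varepsilon})$ per operation refute the OMv conjecture.*

*Proof.* We use the usual blocking argument [8], and may assume $\varepsilon<1$. Put $D=\lceil Z^\delta\rceil$ and cut a $Z\times Z$ matrix into $O(Z^2/(RC))$ blocks of size $R\times C$. For a small constant $\delta>0$, preprocessing all the blocks takes time $O(Z^{2.5})$.

Each block handles a vector in amortized time $\tilde O(RCD^{-\varepsilon})$. All $Z$ vectors thus take time $\tilde O(Z^{3-\delta\varepsilon})$. Taking medians or majorities over $O(\log Z)$ independent copies makes all answers correct with probability at least $2/3$. ∎

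### 4.3 Coarse Estimates and Orderings

We may assume that $c$ is an integer. Choose
$$G=\lceil4(2c+6)\ln D\rceil,\qquad K=\Bigl\lfloor\sqrt{D/(2100G)}\Bigr\rfloor,\qquad N=2000GK^2,$$
$$I=\{2K+1,\dots,3K\},\qquad a_j=Gj^2,\qquad \bar a_j=2GK(3K-j).$$
About $h_1,h_2$ we use only that they are $O(\log D)$, so that $h_1+h_2+G<GK^2$. The depth is at most $N+12GK^2\le D$.

The signatures $(a_j,\bar a_j)$ lie on a parabola. This lets the tuner single out any one of them.

**Lemma 3.** *For every $k\in I$ one can compute, in polynomial time, a tuner position with the following property. Let $(A,\bar A)$ be the signature of leaf $(r,k)$ when gate $r$ is open, and let $J_k=J(A,\bar A)$. For every $u$, the sum of $J$ over all data leaves $(r,j)$ with $j\ne k$ or $u_r=0$ is at most $D^{-2c-1}J_k$.*

*Proof.* Let $p_k\in(0,1)$ solve $1-p=p^{k/K}$. Since $2<k/K\le3$, we have $0.61<p_k<0.69$.

The sum $A+\bar A$ does not depend on $s$ and lies in $[N,1.006N]$. Choose $s$ so that $|A-p_k(A+\bar A)|\le1$. Since $0\le A-s\le10GK^2$, this gives $0.6N\le s\le0.7N$. In particular, both coordinates of every signature (3) are at least $N/4$.

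Consider leaf $(r,j)$, and put $d=j-k$ and $\eta=1-u_r$. Its signature is $(A,\bar A)+\Delta$, where
$$\Delta=G\bigl(d(2k+d)-\eta,\;-2Kd+\eta\bigr).$$
As $2k+d\le6K$, we have $\|\Delta\|_2^2\le80G^2K^2(d^2+\eta)$. In particular, $\|\Delta\|_2=O(N)$.

We expand $E$ around $(A,\bar A)$. Its gradient there is $\bigl(-\ln\frac{A}{A+\bar A},-\ln\frac{\bar A}{A+\bar A}\bigr)$. This is within $O(1/N)$ of $X\cdot(1,k/K)$, where $X=-\ln p_k>0.37$. The linear term is therefore
$$XG\bigl(d^2+\eta(k/K-1)\bigr)+O(1)\ \ge\ 0.37G(d^2+\eta)-O(1).$$
At any point $(a,\bar a)$ between the two signatures, the Hessian form is
$$\frac{(\Delta_1+\Delta_2)^2}{a+\bar a}-\frac{\Delta_1^2}{a}-\frac{\Delta_2^2}{\bar a}\ \ge\ -\frac{4\|\Delta\|_2^2}{N}.$$
So the Taylor remainder is at least $-0.08G(d^2+\eta)$. It follows that $E$ increases by at least $G/4$ whenever $(d,\eta)\ne(0,0)$.

By (2), each such leaf has
$$J\le e^{-G/4}e^{-E(A,\bar A)}\le 2(D+1)D^{-2c-6}J_k.$$
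There are at most $D^3$ data leaves, which gives the claim. ∎

*Proof of Theorem 2.* (i) Take $C=K=\tilde\Omega(\sqrt D)$ and index the columns of $M$ by $I$. Give leaf $(r,j)$ the value $M_{r,j}$. On receiving $u$, set the gates. Then, for each $k\in I$, move the tuner to the position of Lemma 3 and make a query. By Lemmas 1 and 3,
$$(u^\top M)_k=1\ \Rightarrow\ |\phi_1|\ge J_k,\qquad (u^\top M)_k=0\ \Rightarrow\ |\phi_1|\le D^{-2c-1}J_k.\tag{4}$$
An estimate within a factor $D^c$ distinguishes these cases, by comparison with a precomputed power of two. We used at most $RG+K(N+1)=\tilde O(R)$ operations, so Lemma 2 applies.

(ii) Directly below the tuner, insert a selector of height one. Follow its two exits by chains of signature $(0,1)$ testing features $2$ and $3$. Below feature $2$, place parts 2–5 of the construction for $M$. Below feature $3$, place a chain of signature $(0,2)$ and then parts 2–5 for the all-ones matrix, with exactly one gate permanently open.

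This increases $(h_1,h_2)$ by $(1,2)$, and the depth is still at most $D$. By Lemmas 1 and 3, the implications (4) now hold for $\phi_2$, while
$$J(A,\bar A+2)\le|\phi_3|\le J(A,\bar A+2)+D^{-2c-1}J_k.$$
Since $1-p\le1/2$, we have $J(A,\bar A+2)\le J_k/4$. Since $A\ge\bar A+2$ and $\bar A\ge0.3N$, the equality in (2) gives
$$J(A,\bar A+2)\ge\frac12\cdot\frac{(\bar A+1)(\bar A+2)}{(A+\bar A+2)(A+\bar A+3)}J_k\ge\frac{J_k}{32}.$$
Thus $J_k/32\le|\phi_3|\le J_k/2$. The promise holds at every query, and $|\phi_2|>|\phi_3|$ exactly when $(u^\top M)_k=1$. Lemma 2 applies again. ∎

### 4.4 Higher Accuracy

For $b<\log^3D$, Theorem 1(b) follows from the reduction for Theorem 2(i). Assume from now on that $\log^3D\le b\le D$. We use new parameters:
$$N=\lfloor D/3\rfloor,\qquad G=1,\qquad (a_j,\bar a_j)=(j,N-j),\qquad \ell=\lfloor b/\log^2D\rfloor.$$
The depth is $2N+O(\log D)\le D$.

The set $I$ consists of *groups* of $\ell$ consecutive integers. The first group starts at $\lceil0.6N\rceil$, consecutive starts differ by $\ell+\lceil\sqrt{Nb}\rceil$, and we take all groups that start at or before $0.65N$. There are $\Omega(\sqrt{D/b})$ groups, so
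$$I\subseteq[0.6N,0.7N],\qquad |I|=\Omega(\sqrt{bD}/\log^2D).$$

For $j\in I$ let $v_j(p)=\lambda_jp^j(1-p)^{N-j}$, where $\lambda_j$ is the power of two for which $\max_{[0,1]}v_j\in(1/2,1]$. Define
$$\omega(p)=(2p-1)\bigl(p(1-p)\bigr)^{h_1},\qquad H_{s,j}=\int_{1/2}^1v_sv_j\,\omega\,dp\quad(s,j\in I).$$
The queries will reveal the product of $H$ with the sum of the open rows. The next lemma shows that $b$ bits suffice to undo this product.

**Lemma 4.** *The smallest eigenvalue of $H$ is at least $2^{-b/10}$.*

*Proof.* We have $v_j(p)=(\max v_j)\exp(-N\,\mathrm{KL}(j/N\,\|\,p))$, and the binary divergence satisfies the standard bounds
$$2(p-p')^2\le\mathrm{KL}(p'\|p)\le\frac{(p-p')^2}{p(1-p)}.\tag{5}$$
The left inequality gives $v_sv_j\le e^{-(s-j)^2/N}$. Entries of $H$ between different groups are therefore at most $e^{-b}$. Together they form a matrix of norm at most $De^{-b}\le2^{-b/10}$.

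Now fix a group $\{j,\dots,j+\ell-1\}$ and a unit vector $\gamma\in\mathbb R^\ell$. With $\xi=p/(1-p)$,
$$\sum_{i=0}^{\ell-1}\gamma_iv_{j+i}(p)=v_j(p)Q(\xi),\qquad Q(\xi)=\sum_{i=0}^{\ell-1}\gamma_i\frac{\lambda_{j+i}}{\lambda_j}\xi^i.$$
At $p=(j+i)/N$ we have $v_{j+i}>1/2$, $v_j\le1$ and $\xi\le3$. Hence $\lambda_{j+i}/\lambda_j\ge3^{-i}/2$, and some coefficient of $Q$ has absolute value at least $3^{-\ell}/(2\sqrt\ell)$.

Let $Y=[j/N,(j+1)/N]$. For $0\le\tau<1/(N\ell)$, consider the $\ell$ points $j/N+\tau+i/(N\ell)$ of $Y$, where $0\le i<\ell$. Their images $\xi_i$ lie in $[0,3]$ and are at least $1/(N\ell)$ apart. By Lagrange interpolation, every coefficient of $Q$ has absolute value at most $\ell(4N\ell)^{\ell-1}\max_i|Q(\xi_i)|$. Thus $\sum_iQ(\xi_i)^2\ge D^{-O(\ell)}$. Integrating over $\tau$ gives
$$\int_YQ(\xi(p))^2\,dp\ge D^{-O(\ell)}.$$

On $Y$ we have $v_j\ge1/4$ by the right inequality in (5). We also have $\omega\ge D^{-O(1)}$ there, because $h_1=O(\log D)$. The quadratic form of this group's block of $H$ at $\gamma$ is therefore
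$$\int_{1/2}^1v_j^2Q^2\omega\,dp\ \ge\ D^{-O(\ell)}=2^{-O(b/\log D)}\ \ge\ 2\cdot2^{-b/10}.$$
Subtracting the norm of the part between groups completes the proof. ∎

*Proof of Theorem 1(b).* Let $W=\lceil\log_2(R+1)\rceil$ and $B=\lfloor b/(10W)\rfloor$. Take
$$C=|I|B=\tilde\Omega(b\sqrt{bD}),$$
and note that $C\le D^2=R$.

Assign $B$ columns of $M$ to each label $j\in I$. Pack the corresponding bits of row $r$ into an integer $y_{r,j}$, as its digits in base $2^W$. Adding rows causes no carries. So the integers $z_j=\sum_ru_ry_{r,j}$ determine $u^\top M$, and $\sum_ry_{r,j}<2^{b/10}$.

Give leaf $(r,j)$ the value $\lambda_jy_{r,j}$. The factor of gate $r$ is $(1-p)+u_r(2p-1)$. By Lemma 1 and (3), in tuner position $s\in I$ we have
$$\lambda_s|\phi_1|=\sum_{r,j}y_{r,j}\int_{1/2}^1v_sv_j\bigl(p(1-p)\bigr)^{h_1}\bigl[(1-p)+u_r(2p-1)\bigr]dp=\alpha_s+(Hz)_s,$$
where $\alpha_s$ does not depend on $u$. Each integral is at most $1$, so $\lambda_s|\phi_1|\le D2^{b/10}$.

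A $b$-accurate query thus gives $(Hz)_s$ with error at most $D2^{-0.9b}$. We make one query for each $s\in I$ and multiply by $H^{-1}$. By Lemma 4, the result is within Euclidean distance $D^{3/2}2^{-0.8b}<1/4$ of $z$. Rounding recovers $z$ exactly.

The numbers $\alpha_s$ and the entries of $H^{-1}$ are rational, can be precomputed in polynomial time, and have magnitude $2^{O(b)}$. Keeping $O(b)$ bits of them and of the answers adds an error below $1/4$. Decoding then takes time $\tilde O(|I|^2b)=\tilde O(DC)$.

We used at most $R+|I|(N+1)=O(R)$ operations, so Lemma 2 applies. By Lemma 1, the queried feature has the largest absolute value. ∎

## 5 The Matching Algorithm for Shapley and Banzhaf Values

We now allow arbitrary trees and prove Theorem 1(a).

### 5.1 Quadrature

The $q$-node Gauss–Legendre rule on $[0,1]$ has positive weights summing to one and is exact for degrees below $2q$. Its nodes are at distance $\Omega(q^{-2})$ from the endpoints [9]. The following lemma is a relative-error form of the Bernstein ellipse argument used for product games in [6].

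**Lemma 5.** *The rule integrates each $\psi_{l,i}$ with relative error at most $4D(D+1)e^{-2q^2/D}$.*

*Proof.* Pad the product defining $\psi_{l,i}$ with factors $t+(1-t)$. Up to sign, it becomes a nonnegative combination of polynomials $F(t)=t^a(1-t)^{D-a}$. It suffices to treat one such $F$. Let $\mu=\max_{[0,1]}F$, so that $\int_0^1F\ge\mu/(D+1)$ by (2).

On the complex ellipse $|t|+|1-t|=\cosh\theta$ we have $|F|\le\mu\cosh^D\theta\le\mu e^{D\theta^2/2}$. The $k$-th Chebyshev coefficient of $F$ on $[0,1]$ has absolute value at most $2e^{-k\theta}$ times the maximum on this ellipse [10, Theorem 8.1]. Taking $\theta=k/D$ bounds it by $2\mu e^{-k^2/(2D)}$.

The rule errs by at most $2$ on each Chebyshev polynomial, and only degrees $2q\le k\le D$ matter. The total error is at most $4D\mu e^{-2q^2/D}$. ∎

Thus $q=O(\sqrt{D(b+\log D)})$ nodes give relative error at most $2^{-b}/4$ for every leaf. We replace nodes and weights by rationals, preserving $t$, $1-t$ and the weights to relative error $2^{-b}/(100D)$. The error for each leaf stays below $2^{-b}/2$. For Banzhaf values we use the single node $1/2$.

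### 5.2 Maintaining One Quadrature Node

Fix $t\in(0,1)$. We handle repeated features by telescoping, as in [3, 4, 5]. For a node $v$ whose parent $v'$ tests $j$, put
$$m_v=\frac{\pi_{v,j}}{\pi_{v',j}},\qquad \theta_v=\frac{o_{v,j}-c_{v,j}}{\pi_{v,j}}-\frac{o_{v',j}-c_{v',j}}{\pi_{v',j}}.$$
Let $w_l$ be $f(l)$ times the product of the $m_v$ on the path to $l$. Then $w_l=f(l)\prod_j\pi_{l,j}$, and
$$\sum_l\psi_{l,i}(t)=\sum_{v:\ v'\text{ tests }i}\theta_v\sum_{l\text{ below }v}w_l.\tag{6}$$

Changing $x_i$ affects $(m_v,\theta_v)$ only at the $2\nu$ nodes in the outer sum. Each such pair has at most three possible values, which we precompute. The current one is found by comparing $x_i$ with two precomputed intervals.

Build a balanced segment tree over the leaves in left-to-right order. The leaves below $v$ form $O(\log L)$ canonical segments, and we store $m_v$ at each of them. Every segment keeps the product of its stored multipliers in a balanced product tree. It also keeps a *total*: this product times the sum of its children's totals, or times $f(l)$ if the segment is a single leaf $l$.

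The sum of $w_l$ over a segment is its total times the products at its proper ancestors. Changing one multiplier, or evaluating one inner sum of (6), therefore takes $O(\log^2L)$ arithmetic operations.

### 5.3 Numerical Accuracy

Every stored number is recomputed from its current arguments, so errors do not accumulate across updates. Each term $\theta_vw_l$ of an answer undergoes $L^{O(1)}$ roundings. It remains to bound the cancellation introduced by telescoping.

Along the path to $l$, the partial sums of the $\theta_v$ for feature $i$ equal $(o-c)/\pi$. While $o=1$, they increase from $0$ and stay at most $1/t$. Once $o=0$, they equal $-1/(1-t)$. Summing over these nodes $v$, we get
$$\sum_v|\theta_vw_l|\le\frac3t\,|\psi_{l,i}(t)|=O(q^2)\,|\psi_{l,i}(t)|.$$

Mantissas of $b+O(\log L)$ bits and exponents of $O(\log L)$ bits therefore give $b$-accurate answers. Each arithmetic operation takes time $\tilde O(b)$, so an update or query takes time $\tilde O(\nu qb)$. This proves Theorem 1(a). ∎

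## 6 Reweighting the Training Data

In this section we prove Theorem 3. An update assigns a positive real coverage to one leaf, which changes the coverages of all its ancestors.

### 6.1 The Algorithm

Fix $t$. For a child $u$ of $v$, let $o_u$ indicate that the edge to $u$ agrees with $x$. Put $c_u=\operatorname{cov}(u)/\operatorname{cov}(v)$ and $\pi_u=to_u+(1-t)c_u$. Store $V_l=f(l)$ at leaves, and $V_v=\sum_u\pi_uV_u$ at inner nodes, where $u$ ranges over the two children. An update changes $V$ only along one root-to-leaf path.

If $v$ is the node testing $i$, then $\sum_l\psi_{l,i}(t)$ equals $\sum_u(o_u-c_u)V_u$ times the product of the factors $\pi$ on the path to $v$. Updates and queries thus cost $O(D)$ for each $t$. Banzhaf values need one value of $t$. For Shapley values, $\lceil D/2\rceil$ Gauss–Legendre nodes are exact.

### 6.2 Two Weights Evaluate Any Bivariate Polynomial

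Let $k=\lfloor(D-2)/3\rfloor$. The hard tree has a main path consisting of the root, $k$ *upper* nodes, a *middle* node, $k$ *lower* nodes, and a zero leaf of coverage $w>0$. The root tests feature $1$. The point $x$ agrees with every edge of this path except the one leaving the middle node. Off the path we attach the following.

- The root and each upper node get a zero leaf of coverage $1$.
- The middle node gets a zero leaf of coverage $y-w-k>0$.
- Lower node $j$, counted from the bottom, gets a subtree of coverage $1$. This subtree is a path of $k$ tests that $x$ follows, with every split halving the coverage. Its $k+1$ leaves have arbitrary values.

The depth is $3k+2$, and $L=O(k^2)$. Lower node $j$ has coverage $w+j$, the middle node has coverage $y$, and the nodes above it have coverages $y+1,\dots,y+k+1$. Two updates set $(y,w)$ to any pair with $w>0$ and $y>w+k$.

Write $\sigma=1-t$, and let $A_j(\sigma)$ be the quantity $V$ at the root of subtree $j$. With $p=1-\sigma/2$, the leaves of this subtree have weights $p^i(1-p)$ for $0\le i<k$, and $p^k$. These form a basis of the polynomials of degree at most $k$. So the $k(k+1)$ leaf values parametrize all tuples $(A_1,\dots,A_k)$ of such polynomials.

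The factors along the main path are as follows.

- At the root, $o-c=1/(y+k+1)$.
- The upper node of coverage $y+i$ gives $(y+i-\sigma)/(y+i)$.
- The middle node gives $\sigma(w+k)/y$.
- Lower node $j$ gives $(w+j-\sigma)/(w+j)$ along the path, and $\sigma/(w+j)$ into its subtree.

Put $Q(z)=\prod_{i=1}^k(z+i)$. Multiplying the factors, we obtain $\sum_l\psi_{l,1}=\kappa(y,w)F(y,w,\sigma)$, where
$$\kappa=\frac{w+k}{y(y+k+1)Q(y)Q(w)},$$
$$F=\sigma^2Q(y-\sigma)\sum_{j=1}^kA_j(\sigma)\prod_{i=1}^{j-1}(w+i)\prod_{i=j+1}^k(w+i-\sigma).$$
By (1), $\phi_1=\kappa P$ and $\beta_1=\kappa P^*$, where $P=\int_0^1F\,d\sigma$ and $P^*=F|_{\sigma=1/2}$.

**Lemma 6.** *The map $(A_1,\dots,A_k)\mapsto P$ is a bijection onto the polynomials of degree at most $k$ in $y$ and at most $k-1$ in $w$. The map $(A_1,\dots,A_k)\mapsto P^*$ has rank $k$.*

*Proof.* The first map is linear, and both spaces have dimension $k(k+1)$. It suffices to prove injectivity. Suppose that $P=0$, and let $j$ be the least index with $A_j\ne0$. Substituting $w=-j$ removes all later summands, so for every $y$,
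$$\int_0^1Q(y-\sigma)A_j(\sigma)\,\sigma^2\prod_{i=j+1}^k(i-j-\sigma)\,d\sigma=0.$$
The translates of $Q$ span all its derivatives, and hence all polynomials of degree at most $k$. We may therefore replace $Q(y-\sigma)$ by $A_j(\sigma)$. The remaining weight is positive on $(0,1)$, so $A_j=0$, a contradiction.

The polynomial $P^*$ depends only on the $k$ numbers $A_j(1/2)$. Substituting $w=-1,\dots,-k$ in turn shows that it vanishes only if they all do. ∎

### 6.3 Counting the Numbers That Must Be Read

We use the transcendence degree method of Motzkin and Belaga; see [11, Chapter 5]. Choose the $k(k+1)$ leaf values algebraically independent over $\mathbb Q$. The maps in Lemma 6 have rational matrices. The coefficients of $P$ thus generate a field of transcendence degree $k(k+1)$, and those of $P^*$ generate one of transcendence degree $k$.

Consider a correct Shapley data structure at any moment. Let $\mathbb K$ be the countable field generated by the leaf values, the program's constants and the current memory contents. Choose an admissible pair $(y,w)$ algebraically independent over $\mathbb K$. Perform the two updates and $\mathtt{Query}(1)$, and suppose this takes $\tau$ instructions in total.

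These instructions read at most $2\tau$ reals that are constants or were stored beforehand. Let $\mathbb K_0\subseteq\mathbb K$ be the field they generate. Every real computed, including the answer, lies in $\mathbb K_0(y,w)$. Since $\kappa$ is a nonzero element of $\mathbb Q(y,w)$, there are polynomials $P_1\ne0$ and $P_2$ over $\mathbb K_0$ with
$$P(y,w)P_1(y,w)=P_2(y,w).$$

By the choice of $(y,w)$, this is an identity of polynomials. The coefficients of $P$ are the unique solution of the resulting linear system over $\mathbb K_0$, so they lie in $\mathbb K_0$. Hence $2\tau\ge k(k+1)$. For Banzhaf values, the same argument with $P^*$ gives $2\tau\ge k$.

We can repeat these three operations indefinitely, with a new pair $(y,w)$ each time. The bounds therefore survive amortization. This proves Theorem 3. ∎

## 7 Other Related Work

**Explanation methods for trees.** Fast TreeSHAP [12] uses preprocessing to speed up the explanation of many points. Guha [13] constructs a deep tree on which a fixed eight-node quadrature rule reverses the sign of an attribution. That example concerns one rule, whereas Theorem 2 applies to every data structure. Yang et al. [14] give methods for updating Shapley values in data valuation, which is a different game from the one studied here.

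**Dynamic lower bounds.** Storing a matrix and selecting its rows by updates is the standard form of an OMv reduction [8]. Frandsen, Hansen and Miltersen [15] proved lower bounds for dynamic algebraic problems by showing that few stored numbers cannot determine the answers, and Section 6.3 is an argument of that kind. The new ingredients here are the trees of Sections 4 and 6, together with Lemmas 3, 4 and 6, which show how much of a tree can be read through a single Shapley value.

## 8 Conclusions

The computational advantage of Banzhaf values observed in [1] is inherent when explanations are maintained under updates. For exact values under reweighting, it is a factor $\Theta(D)$. For what-if queries with $b$ accurate bits, it is essentially $\sqrt{bD}$ under the OMv conjecture.

These results do not give an $\Omega(LD)$ bound for computing one explanation from scratch. Theorems 1 and 2 concern relative accuracy. All attributions in the Boolean examples are exponentially small, so a fixed absolute tolerance may permit faster algorithms. Finally, Theorem 3 uses arbitrary real weights, and we leave open the cost when training points are inserted or deleted with unit weight.
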